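# Black-Box Reductions and Separations between Random-Order and I.I.D. Online Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

We study online learning in the random-order model, where an adversary fixes $T$ losses and the learner meets them in a uniformly shuffled order. For several problems this model is known to be as easy as the i.i.d. model, each time through a purpose-built algorithm. We determine when the same holds in general, and the answer depends on the feedback. With bandit feedback, one black-box reduction turns any stochastic bandit algorithm into a random-order algorithm, at the cost of a universal constant factor and an additive $\sqrt{2T}$. It works for every action set, and it respects delays, batches and switching costs. With $s$ possible feedback signals, $T$ shuffled rounds are worth $T/\sqrt{\min(s,T)}$ independent rounds in the worst case, up to logarithmic factors. With unrestricted feedback the two models separate: an i.i.d. minimax regret of order $\sqrt T$ implies a random-order regret of $O(T^{3/4})$, and we exhibit a problem where this rate is exact.

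## 1 Introduction

Learning systems are often run on a finite population that has been shuffled, such as a customer list, a panel of patients or a log of queries. Their algorithms are usually analyzed for independent draws. Does the analysis still apply when every member of the population appears exactly once? If it does not, can another algorithm always restore the guarantee?

### 1.1 Sampling without replacement

Bernasconi et al. [BCC+25] began the systematic study of these questions. They gave an algorithm with near-optimal regret on every i.i.d. input and linear regret on a shuffled one. They also recovered the i.i.d. rates, up to logarithmic factors, for three problems with finitely many actions. As they point out, their method is a recipe and not a black-box reduction, and their conclusion is that the two minimax rates are "typically" the same. This leaves open whether a black-box reduction exists, and whether the minimax rates can ever differ.

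The obstacle is the birthday paradox. Independent draws from $T$ items start to repeat after about $\sqrt T$ rounds, whereas a shuffle never repeats. With full information, a learner can imitate a repeat by reusing an old item. With partial feedback it cannot, since it does not know how the old item would respond to a new action.

### 1.2 Limited feedback

Partial feedback also helps, because it hides the repeats. Consider a card player who may ask one yes-or-no question about each card dealt. The player can choose each question in light of the earlier answers, yet learns little about which cards remain until much of the deck is gone.

We prove a strong form of this observation. If the answers are slightly noisy, then over a constant fraction of the deck, *no* sequence of answers is more than $e$ times as likely as it would be under independent draws. Every bound on a nonnegative cost or on a failure probability then carries over.

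### 1.3 Application to bandits

As an example, suppose that a seller offers one configuration of a product to each customer on a shuffled list, observes only the resulting loss, and pays a fee for each change of configuration. Individual customers are arbitrary, but the average loss is linear in $d$ features of the configuration. In adversarial order, switching fees force a regret of $\tilde\Omega(T^{2/3})$ even with two actions [DDKP14]. Our reduction takes an existing stochastic algorithm, without opening it, and gives $\tilde O(d\sqrt T)$.

Section 2 defines the two models, and Section 3 gives the reduction and its guarantees. Our contributions are the following.

1. We give a black-box reduction from random order to i.i.d. that loses a constant factor under noisy feedback, and hence under bandit feedback (Theorem 3.4).
2. We find the worst-case price of random order for every number of signals, up to logarithmic factors (Theorems 3.7 and 3.8).
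3. We separate the two minimax rates, by the largest polynomial gap that is possible (Theorem 3.9).

## 2 Model

### 2.1 Losses and feedback

A *problem* consists of:

- measurable spaces of actions $A$, items $Z$ and signals $Y$;
- a loss $\ell:A\times Z\to[0,1]$;
- a feedback kernel $W(\cdot\mid a,z)$ on $Y$;
- a class $\mathcal P$ of finitely supported distributions on $Z$.

The problem is *unrestricted* if $\mathcal P$ contains all finitely supported distributions.

In round $t$, the learner chooses an action $a_t$ as a measurable function of a private random seed and of $y_1,\dots,y_{t-1}$. If the current item is $z$, it suffers $\ell(a_t,z)$ and observes only $y_t\sim W(\cdot\mid a_t,z)$. Learners with delayed or batched feedback are special cases that ignore some recent signals.

For $\mu\in\mathcal P$, we write
$$L(a)=\mathbb E_{z\sim\mu}\,\ell(a,z),\qquad \Delta(a)=L(a)-\inf_{a'\in A}L(a')\in[0,1].$$

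### 2.2 Two input models

In the *i.i.d. model*, the items are drawn independently from $\mu$. A learner $\mathcal A$ with horizon $n$ has regret
$$\mathrm{Reg}^{\rm iid}_n(\mathcal A,\mu)=\mathbb E\sum_{t=1}^n\Delta(a_t).$$

In the *random-order model*, the adversary fixes a *population* $z_1,\dots,z_T$ whose empirical distribution $\mu$ lies in $\mathcal P$. A uniformly random permutation $x_1,\dots,x_T$ of the *labels* $[T]=\{1,\dots,T\}$ is drawn, and round $t$ uses item $z_{x_t}$. The regret is
$$\mathrm{Reg}^{\rm ro}_T(\mathcal A,\mu)=\mathbb E\sum_{t=1}^T\ell(a_t,z_{x_t})-\inf_{a\in A}\sum_{x=1}^T\ell(a,z_x).$$

The learner knows the horizon in both models. We denote the minimax regrets by $R^{\rm iid}_n$ and $R^{\rm ro}_T$.

**Remark 2.1 (The easy direction).** For an unrestricted problem, $R^{\rm iid}_T\le R^{\rm ro}_T$, as noted in [BCC+25]. Indeed, an i.i.d. sample is in uniformly random order given its multiset, and the expectation of an infimum is at most the infimum of the expectations.

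## 3 Reduction

### 3.1 Algorithm design: run and replay

**Definition 3.1 (Replay).** Let $\mathcal A$ be a learner with horizon $n\le T$. The learner $\bar{\mathcal A}$ proceeds as follows.

1. Run $\mathcal A$ in the first $n$ rounds, and record its actions $a_1,\dots,a_n$.
2. Repeat this sequence of actions cyclically until round $T$, ignoring all further feedback.

Step 2 needs no feedback. Hence $\bar{\mathcal A}$ tolerates the same delays as $\mathcal A$, and it uses the same number of batches, because step 2 can be appended to the last batch. If $\mathcal A$ switches actions $J$ times, then $\bar{\mathcal A}$ switches at most $\lceil T/n\rceil(J+1)$ times.

The *transcript* of $\mathcal A$ is its seed together with $y_1,\dots,y_n$. For a population with empirical distribution $\mu$, let $P_n$ be the law of the transcript in random order. Let $Q_n$ be its law under i.i.d. draws from $\mu$.

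### 3.2 Main result: regret in random order

We consider two ways in which feedback can be limited.

**Assumption 3.2 (Noisy feedback).** The set $Y$ is countable, and there is a number $B\ge1$ such that $W(y\mid a,z)\le B\,W(y\mid a,z')$ for all $y,a,z,z'$.

**Assumption 3.3 (Finite feedback).** The set $Y$ has at most $s$ elements.

**Theorem 3.4 (Constant-factor reduction).** *Suppose that Assumption 3.2 holds and $T\ge4B$, and let $n=\lfloor T/(4B)\rfloor$. For every population and every learner $\mathcal A$ with horizon $n$,*
$$P_n(E)\le e\cdot Q_n(E)\qquad\text{for every event }E.\tag{1}$$
*Moreover, fix any action $a^\circ$, and let $N\le T$ count the rounds in which $\bar{\mathcal A}$ does not play $a^\circ$. Then*
$$\mathrm{Reg}^{\rm ro}_T(\bar{\mathcal A},\mu)\le 25B\cdot\mathrm{Reg}^{\rm iid}_n(\mathcal A,\mu)+\sqrt{2\,\mathbb E N}.\tag{2}$$
*In particular, an unrestricted problem satisfies $R^{\rm iid}_T\le R^{\rm ro}_T\le 25B\,R^{\rm iid}_T+\sqrt{2T}$.*

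A learner with bandit feedback can enforce Assumption 3.2 by itself. On observing a loss $\ell\in[0,1]$, it passes to $\mathcal A$ the value $2$ with probability $(1+\ell)/3$, and the value $-1$ otherwise. This signal has mean $\ell$. Both probabilities lie in $[1/3,2/3]$, so $B=2$, and Theorem 3.4 gives the following.

**Corollary 3.5 (Bandit feedback).** *Let $\mathcal F$ be any class of functions on any action set. Suppose that a stochastic bandit algorithm has expected regret at most $r(n)$ whenever the mean loss belongs to $\mathcal F$ and the observations lie in $[-1,2]$. Then for $T\ge8$, rounding and replaying gives random-order regret at most*
$$50\,r(\lfloor T/8\rfloor)+\sqrt{2T}$$
*on every population of $[0,1]$-valued losses whose average belongs to $\mathcal F$. If the algorithm makes at most $J$ switches in expectation, then the new learner makes at most $50(J+1)$ in expectation.*

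**Remark 3.6 (Examples).** Only the average loss needs to have structure. Known stochastic guarantees, under their usual boundedness conditions, give the following in random order.

- With $K$ arms and a unique best arm, [ACF02] and (1)–(2) give regret $O(\sum_{a:\Delta(a)>0}\ln T/\Delta(a))$.
- With a linear average loss in dimension $d$ and unit switching costs, the rarely switching algorithm of [APS11] gives $\tilde O(d\sqrt T)$.
- With $K$ arms and $M$ batches, [GHRZ19] gives $\tilde O(\sqrt K\,T^{1/(2-2^{1-M})})$, still with $M$ batches.
- With a convex Lipschitz average loss, [AFH+11] gives $\tilde O(\mathrm{poly}(d)\sqrt T)$, even if no individual loss is convex.

With richer feedback, the learner $\mathcal A$ has to be stopped earlier.

**Theorem 3.7 (General feedback).** *Let $T\ge3$. For every population and every learner $\mathcal A$ with horizon $n$, the following hold.*

*(a) For any feedback, if $n\le\sqrt T$, then*
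$$\mathrm{Reg}^{\rm ro}_T(\bar{\mathcal A},\mu)\le 2\lceil T/n\rceil\,\mathrm{Reg}^{\rm iid}_n(\mathcal A,\mu)+n.$$

*(b) Under Assumption 3.3, if $n\le T/(8\sqrt s\ln T+16\ln^3T)$, then*
$$\mathrm{Reg}^{\rm ro}_T(\bar{\mathcal A},\mu)\le 41\,\frac Tn\Big(\mathrm{Reg}^{\rm iid}_n(\mathcal A,\mu)+\sqrt n\Big).$$

### 3.3 Matching separations

Theorem 3.7 compares the regrets per round:
$$\frac{R^{\rm ro}_T}{T}\le C\,\frac{R^{\rm iid}_n+\sqrt n}{n}\tag{3}$$
for all $n$ up to $T/\sqrt{\min(s,T)}$, ignoring logarithms. No reduction, black-box or otherwise, reaches a longer horizon.

**Theorem 3.8 (The horizon is optimal).** *For all integers $64\le s\le T$, there is a problem with at most $s$ signals such that $R^{\rm ro}_T\ge T/4$, while $R^{\rm iid}_n\le600\,T/\sqrt s$ for every $n$.*

For this problem, (3) forces $n\le\max(4800\,C\,T/\sqrt s,\ 64C^2)$. The problem depends on $T$, and its class $\mathcal P$ is restricted. With richer signals, neither feature is needed.

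**Theorem 3.9 (Separation of minimax rates).** *For every $\alpha\in[1/2,1)$, there is a single unrestricted problem, in which the learner observes its own loss, such that*
$$R^{\rm iid}_T=\Theta(T^{\alpha})\qquad\text{and}\qquad R^{\rm ro}_T=\Theta\big(T^{(1+\alpha)/2}\big).$$
*Every problem with $R^{\rm iid}_T=O(T^\alpha)$ has $R^{\rm ro}_T=O(T^{(1+\alpha)/2})$.*

All proofs are in Appendix A. The upper bounds rest on two estimates. The first controls the likelihood ratio $dP_n/dQ_n$, which is a normalized permanent. The second shows that the conditional law of the next label is a slowly moving martingale, so that the learner cannot overfit the items it has already used.

## 4 Related Works

The closest work is [BCC+25], which treats delayed full-information feedback, long-term constraints, and $K$-armed bandits with switching costs. Its birthday construction shows that one particular i.i.d. algorithm fails in random order. Theorems 3.8 and 3.9 also exploit the birthday paradox, but their lower bounds hold against all algorithms. Corollary 3.5 is consistent with their example, because rounding erases the information that their algorithm uses to detect repeats.

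Full-information convex optimization in random order, with curvature assumed only of the average loss, is studied in [GKL20, SKM21]. Shuffles that are chosen by the learner and limited to a window are studied in [SS17].

The distance between sampling with and without replacement is a classical subject. Stam [Sta78] bounds the relative entropy by $O(sn^2/T^2)$ for $n\le T/2$ draws from an urn with $s$ colors, and Diaconis and Freedman [DF80] bound the total variation. Han and Niles-Weed [HN24] use permanents to bound the $\chi^2$-divergence when the items are seen through a fixed noisy channel. In our setting, the channel changes in every round as a function of the past. Lemma A.3 extends the order of Stam's bound to this case. Summing one-step $\chi^2$-divergences, as we do there and in Lemma A.6, follows [Sta78, DHT17].

Lemma A.1 is in the spirit of the Bregman–Minc inequality [Bre73]. For $B=2$, that inequality bounds the likelihood ratio by a power of $T$, whereas we need a constant. Our proof removes one column at a time, as Gurvits [Gur08] does for lower bounds on permanents. It controls each step with the monomer–dimer recursion [HL72, BGK+07]. Lemma A.2 is a known consequence of the theory in [HL72], and we include a short proof. The construction in Theorem 3.9 is a form of replicated secret sharing [ISN87].

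## 5 Discussions

Shuffling is as good as independence when each round reveals little about its item, and it can be polynomially worse otherwise. The separations arise because independent draws let the learner probe the same item twice, with different actions.

Some questions remain. Theorems 3.7(b) and 3.8 differ by logarithmic factors. The unrestricted separation of Theorem 3.9 uses very rich signals, and we do not know how few would suffice. Finally, both separations use feedback that depends on the action, so they do not decide the full-information case with infinitely many actions.

## A Proofs

We write $(T)_n=T(T-1)\cdots(T-n+1)$. The uniform distribution on $[T]$ is $u$, and $\|\cdot\|$ is the Euclidean norm.

### A.1 Permanent inequality

**Lemma A.1.** *Let $B\ge1$ and $1\le n\le T/(4B)$. Let $p_1,\dots,p_n$ be probability vectors on $[T]$ with all entries at most $B/T$. Then*
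$$\sum_{x_1,\dots,x_n\ \mathrm{distinct}}\ \prod_{t=1}^np_t(x_t)\le e^{4Bn/T}\,\frac{(T)_n}{T^n}.$$

*Proof.* Call the elements of $[n]$ rows and those of $[T]$ columns, and let $v=1-n/T\ge3/4$. For $0\le k\le T$, define
$$F_k=\sum\ v^{\#\{t\,:\,x_t>k\}}\prod_tp_t(x_t),$$
where the sum is over all $(x_1,\dots,x_n)\in[T]^n$ that use each of the columns $1,\dots,k$ at most once. Then $F_0=v^n$, and $F_T$ is the quantity to be bounded. We fix $k\ge1$ and bound $F_k/F_{k-1}$.

*Step 1: interpolation.* For $w\in[0,1]$, let
$$c_t(w)=w\,p_t(k)+v\sum_{x>k}p_t(x).$$
For $S\subseteq[n]$ and $H\subseteq[k-1]$, let $F(S,H)$ be the total weight of the partial matchings between $S$ and $H$. A matched pair $(t,x)$ contributes the factor $p_t(x)$, and an unmatched row $t\in S$ contributes the factor $c_t(w)$.

Let $q(w)=F([n],[k-1])$. This is a polynomial in which the power of $w$ counts the uses of column $k$. Hence
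$$F_{k-1}=q(v),\qquad F_k=q(0)+q'(0).$$

*Step 2: bounds on ratios.* Call $(S,H)$ *admissible* if $(k-1-|H|)+|S|\le n$. We claim that for admissible $(S,H)$ and all $w\in[0,1]$, we have $F(S,H)>0$, and that for each $t\in S$ the ratio $\rho_t(S,H)=F(S,H)/F(S\setminus t,H)$ satisfies
$$\rho_t\ge\frac12,\qquad|\rho_t'|\le\frac{2B}T.\tag{4}$$
Here primes denote derivatives in $w$.

We use induction on $|S|$, starting from $F(\emptyset,H)=1$. Let $t\in S$ and $S_0=S\setminus t$. The pairs $(S_0,H)$ and $(S_0,H\setminus x)$, for $x\in H$, are admissible. Splitting on the partner of row $t$, and then on the partner of column $x$, gives
$$F(S,H)=c_tF(S_0,H)+\sum_{x\in H}p_t(x)F(S_0,H\setminus x),$$
$$F(S_0,H)=F(S_0,H\setminus x)+\sum_{j\in S_0}p_j(x)F(S_0\setminus j,H\setminus x).$$
Therefore
$$\rho_t(S,H)=c_t+\sum_{x\in H}\frac{p_t(x)}{1+\gamma_x},\qquad\text{where }\gamma_x=\sum_{j\in S_0}\frac{p_j(x)}{\rho_j(S_0,H\setminus x)}.$$

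By induction, $0\le\gamma_x\le2nB/T\le1/2$. So in this expression for $\rho_t$, the entry $p_t(x)$ has coefficient at least $2/3$ whenever $x\in H$ or $x>k$. The remaining columns number $k-|H|\le n-|S|+1\le n$, and they carry mass at most $nB/T\le1/4$. Hence $\rho_t\ge\frac23\cdot\frac34=\frac12$, and in particular $F(S,H)>0$.

The induction hypothesis also gives $|\gamma_x'|\le(4B/T)\gamma_x$. Since $\gamma/(1+\gamma)^2\le1/4$,
$$|\rho_t'|\le p_t(k)+\sum_{x\in H}p_t(x)\,\frac{4B}T\,\frac{\gamma_x}{(1+\gamma_x)^2}\le\frac{2B}T.$$
This proves the claim.

*Step 3: one column.* Let $\eta_k=\sum_tp_t(k)$. The derivative of $F(S,H)$ with respect to $c_t$ is $F(S\setminus t,H)$, so
$$(\ln q)'=\sum_t\frac{p_t(k)}{\rho_t([n],[k-1])}.$$
By (4), $|(\ln q)''|\le8B\eta_k/T$ on $[0,1]$. With $h=q'(0)/q(0)$, Taylor's theorem gives $q(v)\ge q(0)\exp(vh-4B\eta_k/T)$. Hence
$$\frac{F_k}{F_{k-1}}\le(1+h)\,e^{-vh}\,e^{4B\eta_k/T}\le\frac{e^{v-1}}v\,e^{4B\eta_k/T},$$
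where the last step is the inequality $y\le e^{y-1}$ at $y=v(1+h)$.

*Step 4: all columns.* Multiplying over $k$ and using $\sum_k\eta_k=n$, we obtain
$$F_T\le e^{-n}v^{n-T}e^{4Bn/T}.$$
On the other hand,
$$\ln\frac{(T)_n}{T^n}=\sum_{j=0}^{n-1}\ln\Big(1-\frac jT\Big)\ge\int_0^n\ln\Big(1-\frac yT\Big)dy=-n+(n-T)\ln v.$$
The two displays give the lemma. ∎

### A.2 Conditional law of the next label

**Lemma A.2 (Negative correlation).** *Let $f_1,\dots,f_t$ be nonnegative functions on $[T]$. For $H\subseteq[T]$, let $M(H)$ be the sum of $\prod_jf_j(x_j)$ over distinct $x_1,\dots,x_t\in H$. Then for $x\ne x'$,*
$$M([T]\setminus\{x,x'\})\,M([T])\le M([T]\setminus x')\,M([T]\setminus x).$$

*Proof.* The left side is a sum over pairs consisting of a red matching that avoids $x$ and $x'$ and an arbitrary blue matching, both covering all $t$ rows. In their union, every row has one edge of each color.

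Column $x$ has no red edge, so its component is either a single vertex or an alternating path that starts at $x$ with a blue edge. Every other column on this path is entered by a red edge, so the path avoids $x'$.

Exchange the colors on this component. Both matchings still cover all rows, the blue one now avoids $x$, and the red one still avoids $x'$. The product of the weights is unchanged. The map is injective, since a second exchange undoes it. ∎

We now fix a population and a learner with horizon $n\le T/2$, and work in the random-order model with $Y$ countable. Let $\mathcal G_t$ be generated by the seed and $y_1,\dots,y_t$, and put $f_j(x)=W(y_j\mid a_j,z_x)$.

By Bayes' rule, the law of the permutation given $\mathcal G_t$ is proportional to $\prod_{j\le t}f_j(x_j)$. In particular, the unused labels are still in uniformly random order. We may therefore define
$$\nu_t(x)=\mathbb P(x_j=x\mid\mathcal G_t)\qquad\text{for any }j>t.$$
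Taking $j=T$ shows that $(\nu_t)_{t\le n}$ is a martingale. It satisfies $\nu_0=u$ and $\nu_t(x)\le1/(T-t)$.

**Lemma A.3 (Slow drift).** *Let $\kappa=B$ under Assumption 3.2, or $\kappa=s$ under Assumption 3.3. For $0\le t<n\le T/2$,*
$$\|\nu_{t+1}-\nu_t\|\le\frac3T,\qquad\mathbb E\big[\|\nu_{t+1}-\nu_t\|^2\mid\mathcal G_t\big]\le\frac{8\kappa}{T^3}.$$
*Consequently, $X_t=T\|\nu_t-u\|^2=\chi^2(\nu_t\,\|\,u)$ satisfies $\mathbb EX_t\le8\kappa t/T^2$ for $t\le n$.*

*Proof.* Condition on $\mathcal G_t$. Write $m=T-t$, $\nu=\nu_t$ and $W(y\mid x)=W(y\mid a_{t+1},z_x)$. Let $J$ be the conditional joint law of $(x_{t+1},x_{t+2})$. Both of its marginals equal $\nu$, and it vanishes on the diagonal.

Label $x$ is unused with probability $m\nu(x)$. Two distinct labels $x,x'$ are both unused with probability $m(m-1)J(x,x')$. Lemma A.2 says that these events are negatively correlated, so
$$K(x,x')=m\,\nu(x)\nu(x')-(m-1)J(x,x')\ge0.$$
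Thus $K$ is a probability distribution, and both of its marginals equal $\nu$.

Let $\pi(y)=\sum_x\nu(x)W(y\mid x)$ be the law of the next signal, and let
$$\Gamma(y,x')=\sum_xK(x,x')W(y\mid x).$$
Then $\Gamma$ is a coupling of $\pi$ and $\nu$. If $y_{t+1}=y$, Bayes' rule gives $\nu_{t+1}(x')=\sum_xJ(x,x')W(y\mid x)/\pi(y)$, which rearranges to
$$\nu_{t+1}-\nu=\frac1{m-1}\Big(\nu-\frac{\Gamma(y,\cdot)}{\pi(y)}\Big).$$
Two probability vectors are at distance at most $\sqrt2$, and $m-1\ge T/2$. This proves the first bound.

The random vector $\Gamma(y,\cdot)/\pi(y)$ has mean $\nu$, so
$$(m-1)^2\,\mathbb E\big[\|\nu_{t+1}-\nu\|^2\mid\mathcal G_t\big]\le\sum_{y:\pi(y)>0}\ \sum_{x'}\frac{\Gamma(y,x')^2}{\pi(y)}.$$
Under Assumption 3.3, we use $\Gamma(y,x')\le\nu(x')\le1/m$, and the right side is at most $s/m$. Under Assumption 3.2, we have $W(y\mid x)\le B\pi(y)$, hence $\Gamma(y,x')\le B\pi(y)/m$, and the right side is at most $B/m$. This proves the second bound. The bound on $\mathbb EX_t$ follows because martingale increments are orthogonal. ∎

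**Remark A.4 (Adaptive form of Stam's bound).** By the chain rule and data processing, $\mathrm{KL}(P_n\|Q_n)\le\sum_{t<n}\mathbb EX_t\le4\kappa n^2/T^2$ for every adaptive learner.

### A.3 Likelihood ratio with finite feedback

We use the Bernstein form of an inequality of Pinelis.

**Theorem A.5 ([Pin94, Theorem 3.4]).** *Let $(V_t)_{t\le n}$ be a martingale in a Euclidean space, with $V_0=0$. Suppose that its increments have norm at most $a$, and that their conditional second moments sum to at most $b^2$. Then for $r>0$,*
$$\mathbb P\Big(\max_{t\le n}\|V_t\|\ge r\Big)\le2\exp\Big(-\frac{r^2}{2b^2+2ar/3}\Big).$$

**Lemma A.6.** *Under the conditions of Theorem 3.7(b), the density $\Lambda_n=dP_n/dQ_n$ satisfies $P_n(\Lambda_n>e^3)\le3/T$.*

*Proof.* Let $\lambda=\ln T\ge1$. The hypothesis gives
$$n\le\frac T{8\sqrt s\,\lambda},\qquad n\le\frac T{16\lambda^3}.\tag{5}$$
Apply Theorem A.5 to $\nu_t-u$, with $a=3/T$, $b^2=8sn/T^3$ and $r=b\sqrt{2\lambda}+2a\lambda/3$. With probability at least $1-2/T$,
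$$\max_{t\le n}X_t\le Tr^2\le\xi,\qquad\text{where }\xi=\frac{32sn\lambda}{T^2}+\frac{8\lambda^2}T.$$
Let $\tau$ be the first $t\le n$ with $X_t>\xi$, or $\infty$ if there is none.

Given the transcript up to time $t$, the next signal has law $\pi=\nu_tW$ in random order and $\pi^0=uW$ in the i.i.d. model. Hence $\Lambda_{t+1}=\Lambda_t\,\phi(y_{t+1})$, where $\phi=\pi/\pi^0$. We have
$$0\le\phi\le\frac T{T-t}\le1+\frac{2n}T,\qquad\mathbb E_{\pi^0}\phi=1,\qquad\mathbb E_{\pi^0}(\phi-1)^2\le X_t,$$
the last by data processing.

By (5), $(1+2n/T)^{\lambda-1}\le2$. Taylor's theorem at $\phi=1$ therefore gives
$$\phi^{\lambda+1}\le1+(\lambda+1)(\phi-1)+2\lambda^2(\phi-1)^2.$$
It follows that $\mathbb E_\pi\phi^\lambda=\mathbb E_{\pi^0}\phi^{\lambda+1}\le1+2\lambda^2X_t$.

We have $X_t\le\xi$ for $t<\tau$. Iterating in the random-order model and using (5),
$$\mathbb E\,\Lambda_{n\wedge\tau}^\lambda\le e^{2\lambda^2\xi n}=\exp\Big(\frac{64sn^2\lambda^3}{T^2}+\frac{16n\lambda^4}T\Big)\le e^{2\lambda}.$$
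Markov's inequality gives $\mathbb P(\Lambda_{n\wedge\tau}>e^3)\le e^{-\lambda}=1/T$. Adding $\mathbb P(\tau\le n)\le2/T$ completes the proof. ∎

### A.4 Proof of main result

Let $\Sigma_n=\sum_{t\le n}\Delta(a_t)$. It is a function of the transcript with values in $[0,n]$, and $\mathbb E_{Q_n}\Sigma_n=\mathrm{Reg}^{\rm iid}_n(\mathcal A,\mu)$. Since $\Delta\ge0$,
$$\mathrm{Reg}^{\rm ro}_T(\bar{\mathcal A},\mu)\le\lceil T/n\rceil\,\mathbb E_{P_n}\Sigma_n+\mathrm{Bias},\qquad\mathrm{Bias}=\sum_{j=1}^T\mathbb E\big[\ell(a_j,z_{x_j})-L(a_j)\big].\tag{6}$$

**Lemma A.7 (Bias).** *For any feedback, $\mathrm{Bias}\le n$. In the setting of Lemma A.3, $\mathrm{Bias}\le\sqrt{8\kappa n\,\mathbb EN/T}$, with $N$ as in Theorem 3.4.*

*Proof.* Let $t(j)=\min(j-1,n)$. The action $a_j$ is determined by the seed and the first $t(j)$ signals. Given these and the first $t(j)$ labels, $x_j$ is uniform on the other $T-t(j)$ labels. This law is within total variation $n/T$ of $u$, which gives the first bound.

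For the second bound, note that $\mathbb E[\ell(a^\circ,z_{x_j})-L(a^\circ)]=0$. So the $j$-th term of the bias equals
$$\mathbb E\sum_x\big(\nu_{t(j)}(x)-u(x)\big)\big(\ell(a_j,z_x)-\ell(a^\circ,z_x)\big)\le\mathbb E\Big[\mathbf 1\{a_j\ne a^\circ\}\sqrt{X_{t(j)}}\Big],$$
where we used $\|\nu_t-u\|_1\le\sqrt{X_t}$. By the Cauchy–Schwarz inequality and Lemma A.3, the sum over $j$ is at most $\sqrt{\mathbb EN}\cdot\sqrt{T\cdot8\kappa n/T^2}$. ∎

*Proof of Theorem 3.4.* Fix the seed and a sequence $y_1,\dots,y_n$. These determine the actions and the functions $f_t(x)=W(y_t\mid a_t,z_x)$. Given the seed, the probabilities of this sequence in the two models are
$$\frac1{(T)_n}\sum_{x_1,\dots,x_n\ \mathrm{distinct}}\ \prod_tf_t(x_t)\qquad\text{and}\qquad\frac1{T^n}\prod_t\sum_xf_t(x).$$
If some $f_t$ is identically zero, both vanish. Otherwise, Assumption 3.2 shows that $p_t=f_t/\sum_xf_t(x)$ has entries at most $B/T$. By Lemma A.1, the ratio of the two probabilities is at most $e^{4Bn/T}\le e$. Summing over sequences and integrating over the seed proves (1).

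Since $n\ge T/(8B)$, we have $e\lceil T/n\rceil\le9eB\le25B$. Lemma A.7 with $\kappa=B$ gives $\mathrm{Bias}\le\sqrt{2\,\mathbb EN}$. So (2) follows from (1) and (6).

Stopping a learner after $n$ rounds cannot increase its i.i.d. regret, so $R_n^{\rm iid}\le R_T^{\rm iid}$. Together with Remark 2.1, this gives the last statement. ∎

*Proof of Theorem 3.7.* (a) Generate the i.i.d. items by drawing labels uniformly with replacement. The first $n$ labels are distinct with probability at least $1-n(n-1)/(2T)\ge1/2$. Conditionally on this event, the transcript has law $P_n$. Hence $P_n\le2Q_n$, and the claim follows from (6) and the first bound of Lemma A.7.

(b) Lemma A.6 gives $\mathbb E_{P_n}\Sigma_n\le e^3\,\mathbb E_{Q_n}\Sigma_n+3n/T$. Lemma A.7 and (5) give $\mathrm{Bias}\le\sqrt{8sn}\le T/\sqrt n$. Since $\lceil T/n\rceil\le2T/n$, inequality (6) bounds the regret by
$$2e^3\,\frac Tn\,\mathrm{Reg}^{\rm iid}_n(\mathcal A,\mu)+6+\frac T{\sqrt n}.$$
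This suffices, because $2e^3<41$ and $T/\sqrt n\ge1$. ∎

### A.5 Proofs of the separations

*Proof of Theorem 3.8.* Let $G=\lfloor s/2\rfloor$, so that $32\le G\le T$.

- An item is a triple $(\beta,g,\sigma)\in\{\pm1\}\times[G]\times\{\pm1\}$, consisting of a secret, a group and a sign.
- An action is a probe $b\in\{0,1\}$ together with a guess $\hat\beta\in\{\pm1\}$.
- The loss is $\mathbf 1\{\hat\beta\ne\beta\}$, and the signal is $(g,\beta^b\sigma)$.

Let $e_g$ be the $g$-th basis vector of $\mathbb R^G$. The class $\mathcal P$ consists of the distributions under which $\beta$ is constant, each group has probability at most $2/G$, and $d=\mathbb E[\sigma e_g]$ satisfies $\|d\|^2\ge1/(2T)$. For each of them, the best action has zero loss.

*Random order.* Split the $T$ labels into $G$ groups of sizes $m_g\le\lceil T/G\rceil\le2T/G$. Draw a common secret $\beta$ and the $T$ signs independently and uniformly. Each item is probed once, so each signal carries a fresh uniform sign, and the transcript is independent of $\beta$. Every learner thus has expected loss $T/2$.

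The variable $T^2\|d\|^2$ has mean $T$ and variance $\sum_g2m_g(m_g-1)\le2T^2/G$. By Chebyshev's inequality, the population falls outside $\mathcal P$ with probability at most $8/G\le1/4$. This event accounts for at most $T/4$ of the expected loss. So some population in $\mathcal P$ gives regret at least $T/4$.

*Independent draws.* Let $k=\lceil8T/\sqrt G\rceil$, and read a signal $(g,\sigma')$ as the vector $\sigma'e_g$. A *test* averages $k$ signals with $b=0$, averages $k$ further signals with $b=1$, and returns the sign of the inner product $U$ of the two averages.

The averages are independent, with means $d$ and $\beta d$. They have the same covariance $V/k$, where $0\preceq V\preceq(2/G)I$ and $\operatorname{tr}V\le1$. Hence $\mathbb EU=\beta\|d\|^2$, and
$$\frac{\operatorname{Var}U}{(\mathbb EU)^2}=\frac{2d^\top Vd/k+\operatorname{tr}(V^2)/k^2}{\|d\|^4}\le\frac{8T}{Gk}+\frac{8T^2}{Gk^2}\le\frac1{\sqrt G}+\frac18<\frac13.$$
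So a test returns $\beta$ with probability at least $2/3$.

The learner runs tests one after another, and always guesses the majority of the completed ones. By Hoeffding's inequality, its guess after $j$ tests is wrong with probability at most $e^{-j/18}$. At any horizon, its regret is at most $2k\sum_{j\ge0}e^{-j/18}\le38k\le600\,T/\sqrt s$. ∎

*Proof of Theorem 3.9.* The last statement is Theorem 3.7(a) with $n=\lfloor\sqrt T\rfloor$. We now construct the problem.

A *secret of order* $D\ge1$ is a function $\theta:\{0,1\}^D\to[0,1]$. Its value is $\varepsilon(\theta)=D^{-(1-\alpha)/2}$.

- An item is a pair $(\theta,i)$, where $\theta$ has some order $D$ and $i\in[D]$.
- An action is a triple $(b,C,g)$, with a bit $b$, a finite list $C$ of secrets, and a guess $g\in C$.
- The loss is $1-\varepsilon(\theta)\mathbf 1\{g=\theta\}$.
- The signal contains $D$, $i$, and the restriction of $\theta$ to the half-cube $\{v:v_i=b\}$. If $\theta\in C$, the signal also *discloses* $\theta$.

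Since $g\in C$, the learner can compute its own loss from the signal.

*Step 1: $R^{\rm ro}_T\ge T^{(1+\alpha)/2}$.* Let $\theta$ have order $T$ and independent uniform entries, and take the population $(\theta,1),\dots,(\theta,T)$. Fix the seed and the permutation.

For $\mathbf b\in\{0,1\}^T$, consider the artificial run in which the learner receives, in each round $t$, the restriction of $\theta$ to $\{v:v_{x_t}=\mathbf b_t\}$ and no disclosure. The vertex $v^*$ defined by $v^*_{x_t}=1-\mathbf b_t$ for all $t$ lies in none of these half-cubes. So the lists produced in this run do not depend on $\theta(v^*)$. They are finite and $\theta(v^*)$ has a continuous law, so with probability one none of them contains $\theta$. This holds for all $2^T$ choices of $\mathbf b$ simultaneously.

Up to and including the action that causes the first disclosure, the real run agrees with one of the artificial runs. Hence, almost surely, there is no disclosure and the learner's total loss is $T$. Guessing $\theta$ has total loss $T-T\varepsilon(\theta)$. The regret, averaged over $\theta$, is therefore $T^{(1+\alpha)/2}$.

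*Step 2: $R^{\rm iid}_n\le13n^\alpha$.* The learner chooses its bits by fair coin flips. Whenever two past signals have the same $(D,i)$ and were obtained with opposite bits, it glues the two halves into a secret and keeps that secret in all later lists.

For $t\ge1$, let $I_t=\{j:t/2<j\le t\}$. In round $t+1$, the learner guesses a secret $g$ that maximizes $\varepsilon(g)$ times the number of disclosures of $g$ during $I_t$, and includes $g$ in its list. If there were no disclosures, and in round 1, the guess is arbitrary.

Let $p$ be the law of the secret under $\mu$. Let $\theta^*$, of order $D$, maximize $\varepsilon(\theta)p(\theta)$. Call a round *missed* if its secret is $\theta^*$ and is not disclosed. Let $U_t$ count the missed rounds in $I_t$, and let $U\le n$ count all missed rounds. Let $\hat p_t$ be the empirical law of the secrets, disclosed or not, during $I_t$.

The choice of $g$ gives $\varepsilon(g)\hat p_t(g)\ge\varepsilon(\theta^*)\big(\hat p_t(\theta^*)-U_t/|I_t|\big)$. Therefore
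$$\Delta(a_{t+1})\le2\|\hat p_t-p\|_\infty+\varepsilon(\theta^*)\frac{U_t}{|I_t|}.$$
We have $\mathbb E\|\hat p_t-p\|^2\le1/|I_t|\le2/t$. Each round $j$ belongs to $j$ of the windows $I_t$, and each of these has size at least $j/2$. Summing over $t$,
$$\mathrm{Reg}^{\rm iid}_n\le1+6\sqrt n+2\varepsilon(\theta^*)\,\mathbb EU.\tag{7}$$

To bound $\mathbb EU$, continue the process indefinitely and keep only the rounds whose secret is $\theta^*$. Their indices are i.i.d. in $[D]$, and their bits are independent fair coins. Cut this sequence into segments, each of which ends as soon as an index is repeated within it.

By Maclaurin's inequality, $k$ i.i.d. indices are most likely to be distinct when their law is uniform. So a segment is longer than $k$ with probability at most $e^{-k(k-1)/(2D)}$, and its expected length is at most $2+\sqrt{\pi D/2}\le4\sqrt D$.

In each segment, the two occurrences of the repeated index have opposite bits with probability $1/2$, independently of the indices and of the other segments. Once this happens, $\theta^*$ is in every later list and no more rounds are missed. Wald's identity gives $\mathbb EU\le8\sqrt D$. Thus
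$$\mathbb EU\le\min(n,8\sqrt D)\le n^\alpha(8\sqrt D)^{1-\alpha}\le3n^\alpha/\varepsilon(\theta^*),$$
and the right side of (7) is at most $13n^\alpha$.

*Step 3: both rates are exact.* Step 2 and Theorem 3.7(a) give $R_T^{\rm ro}=O(T^{(1+\alpha)/2})$. For $n\ge2$, Step 1 and Theorem 3.7(a) with $T=n^2$ give $n^{1+\alpha}\le2nR_n^{\rm iid}+n$. Hence $R_n^{\rm iid}\ge(n^\alpha-1)/2$. ∎
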